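# Near-minimax Plug-in Detection of Bounded Gaussian Covariance Changes in Any Dimension, with Application to Subspaces of Growing Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace-CUSUM procedures estimate the post-change covariance and plug the estimate into a Gaussian likelihood ratio. We determine what this design loses when the dimension is too large for consistent estimation. The data are independent centered Gaussian vectors with a known baseline. For every compactly supported prior and every dimension, the posterior-mean plug-in needs at most two extra observations to match the expected log-likelihood ratio of the full Bayes mixture. One extra observation does not suffice.

We then consider an arbitrary class of covariance changes of rank at most $d$, with whitened eigenvalues in $[1/M,M]$. When the average run length is large compared with the delay, we express the minimax delay through a covariance estimation risk and show that a plug-in CUSUM attains it. Both statements hold up to a factor $1\pm\varepsilon$ and an additive $O(\log^2(d+2))$, with constants depending only on $M$ and $\varepsilon$. Under the same restrictions, any detector is matched at all covariances simultaneously by a bank of plug-in charts. These general estimators come from an existence argument. For emerging subspaces of growing sublinear rank with known spike strengths, we obtain an explicit delay and an explicit estimator in the regime where detection precedes the spectral threshold.

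## 1. INTRODUCTION

A common way to detect an unknown change in covariance is to estimate the new covariance, score an independent observation with the estimate, and accumulate the scores. The Multi-rank Subspace-CUSUM (MRS-C) of Lee et al. (2025) applies this idea to robotic swarms, using the projection energy on an estimated signal subspace. With the dimension $k$ fixed and the average run length (ARL) $\gamma$ tending to infinity, its delay is an explicit constant times that of the oracle CUSUM.

In that regime, the subspace is learned in a negligible fraction of the delay. A large swarm presents the opposite situation. The estimate can still be poor when the alarm should be raised, and the oracle delay is out of reach. Two questions then arise. What is the smallest achievable delay? Can it be achieved with a single covariance estimate at each step, or must the detector average over all plausible covariances? The second question is delicate because such an average is not Gaussian, and plug-in scores use only Gaussian densities.

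Our contributions are the following.

- We prove that plugging in the posterior mean costs at most two observations in expected log-likelihood ratio, for every compactly supported prior in every dimension. The constant two is sharp (Theorem 4.1).
- We characterize the minimax delay for an arbitrary class of covariances with eigenvalues in $[1/M,M]$, and show that one plug-in chart attains it. The result is first-order exact whenever the delay is much smaller than $\gamma$ and much larger than $\log^2(d+2)$, where $d$ bounds the rank of the change (Theorem 4.2).
- In the same range, we show that plug-in charts form a complete class to first order. Every detector is matched by a parallel plug-in procedure at all post-change covariances at once (Theorem 5.1).
- For emerging subspaces with known spikes and $1\ll d\ll k$, we compute the minimax delay below the spectral threshold. With equal spikes $\rho$ and $\log(\gamma/k)\sim\beta d^2$, it is asymptotic to $k\rho^{-2}(1-e^{-4\beta})$. A resolvent of the sample covariance attains it (Theorem 6.1).

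Compared with earlier analyses of plug-in detectors, Theorems 4.2 and 5.1 need no consistency of the estimator, no symmetry of the class, and no relation between $k$ and $\gamma$ beyond the conditions just stated. The comparison is with all stopping times.

### 1.1 Related Work

Likelihood ratios with non-anticipating estimates go back to Robbins and Siegmund (1974) and, for change detection, to Lorden and Pollak (2005). Cao et al. (2018) bounded their delay by an estimation regret. Xie et al. (2020, 2023) proved first-order optimality of sliding-window versions in fixed dimension. Our lower bound begins with the change-of-measure argument of Lai (1998).

Wang and Mei (2015) showed the benefit of shrinkage when there are many streams. The closest work to ours is Malinas et al. (2025). They express the delay of a sliding-window plug-in rule through the inverse Stein loss and find the best shrinkage estimator. Their window is proportional to $k$ and is $o(\sqrt{\log\gamma})$, and their optimality is within a family of shrinkage rules. Moen (2025) obtains covariance detection delays that are rate-optimal up to logarithmic factors, and Bao et al. (2026) monitor spectral statistics online.

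For a signal in continuous-time white noise, the mixture likelihood ratio is exactly a plug-in with the posterior mean (Kailath, 1969; Duncan, 1970). Theorem 4.1 is a counterpart for covariances. Reeves and Pfister (2019) used increments of information to control the non-Gaussianity of the next observation in random linear estimation. The inequality behind Theorem 4.1 bounds entropy by a Stein kernel. Unlike the bound of Ledoux et al. (2015), it uses positivity of the kernel and involves no Fisher information. Its proof uses the transport method of Cordero-Erausquin (2002) and Serre (2018); see also Fathi (2019). Worst-case expected log-likelihood ratio is the growth criterion of Grünwald et al. (2024).

For fixed rank, Onatski et al. (2014) found the limiting likelihood ratio below the spectral threshold of Baik et al. (2005), and Dobriban (2017) stressed that all eigenvalues matter there. The function $\Psi$ in Section 6 is the growing-rank analogue of the expression of Onatski et al.

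## 2. PROBLEM SETUP

After whitening by the known baseline covariance, the independent observations $x_t\in\mathbb R^k$ satisfy
$$
x_t\sim N(0,I)\quad(t\le\tau),\qquad x_t\sim N(0,\Sigma)\quad(t>\tau).
$$
The change-point $\tau\ge0$ and the matrix $\Sigma\ne I$ are unknown. For $M>1$, let $\mathcal B_M$ be the set of symmetric $k\times k$ matrices with eigenvalues in $[1/M,M]$. Write $d(\Sigma)=\operatorname{rank}(\Sigma-I)$, which may be as large as $k$. A *class* is any nonempty set $\Theta\subset\mathcal B_M$.

We write $\mathbb E_\infty$ for expectation with no change and $\mathbb E_{\tau,\Sigma}$ for expectation with a change at $\tau$. We abbreviate $\mathbb E_{0,\Sigma}$ to $\mathbb E_\Sigma$. The ARL of a stopping time $T$ is $\mathbb E_\infty T$. The delay criteria of Pollak (1985) and Lorden (1971) are
$$
\mathrm{CADD}_\Sigma(T)=\sup_\tau\mathbb E_{\tau,\Sigma}[T-\tau\mid T>\tau],
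$$
$$
\mathrm{WADD}_\Sigma(T)=\sup_\tau\operatorname*{ess\,sup}\mathbb E_{\tau,\Sigma}[(T-\tau)^+\mid x_1,\dots,x_\tau].
$$
Always $\mathrm{CADD}\le\mathrm{WADD}$. We prove lower bounds for the first and upper bounds for the second, so the results hold under either criterion.

Let $\varphi_B$ be the $N(0,B)$ density. Define
$$
D(\Sigma\|B)=\mathrm{KL}(\varphi_\Sigma\|\varphi_B)=\tfrac12\{\operatorname{tr}(B^{-1}\Sigma)-k-\log\det(B^{-1}\Sigma)\},
$$
which is half the inverse Stein loss, and put $D(\Sigma)=D(\Sigma\|I)$.

### 2.1 Motivating Application: Swarm Monitoring

The *emerging subspace* model has $\Sigma=I+U\Lambda U^T$, where $U^TU=I_d$ and $\Lambda=\operatorname{diag}(\rho_1,\dots,\rho_d)$ with $\rho_1\ge\dots\ge\rho_d>0$. It lies in $\mathcal B_M$ for $M=1+\rho_1$.

In the *switching subspace* model, a known spiked subspace moves to an unknown one. Whitening puts this model in the same $\mathcal B_M$, with $d(\Sigma)\le2d$. It is therefore covered without the lossy projection used by Lee et al. (2025). A class can also encode an unknown rank, a change confined to a few agents, or a communication graph.

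## 3. PLUG-IN CUSUM

### 3.1 Benchmark: Mixture Likelihood Ratio

Let $\pi$ be a prior with compact support in the positive definite matrices. We write $\mathbb E$, without a subscript, for the joint law in which $\Sigma\sim\pi$ and the $x_i$ are i.i.d. $N(0,\Sigma)$ given $\Sigma$. Put
$$
L_n=\log\int\prod_{i=1}^n\frac{\varphi_\Sigma(x_i)}{\varphi_I(x_i)}\,\pi(d\Sigma),\qquad K_n=K_n(\pi)=\mathbb EL_n .
$$
By Jensen's inequality, no statistic $F(x_1,\dots,x_n)$ with $\mathbb E_\infty e^F\le1$ has $\mathbb EF>K_n$. The mixture thus replaces the oracle as the benchmark.

### 3.2 Plug-in Procedure

If $B$ has eigenpairs $(1+\hat\rho_j,\hat u_j)$, its score is the weighted projection energy
$$
Z(B,x)=\log\frac{\varphi_B(x)}{\varphi_I(x)}=\frac12\sum_{j=1}^k\Big[\frac{\hat\rho_j}{1+\hat\rho_j}(\hat u_j^Tx)^2-\log(1+\hat\rho_j)\Big].
$$
Up to scale, the MRS-C increment is the case of $d$ equal nonzero $\hat\rho_j$. For any random vector $x$ with second-moment matrix $\Sigma$, the mean of $Z(B,x)$ is
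$$
D(\Sigma)-D(\Sigma\|B).\tag{1}
$$

An *estimator* $\hat\Sigma$ is a sequence of measurable maps $\hat\Sigma_t(x_1,\dots,x_t)\in\mathcal B_M$, $t\ge0$. Its cumulative score is
$$
S_n=S_n(x_1,\dots,x_n)=\sum_{t=0}^{n-1}Z(\hat\Sigma_t,x_{t+1}).
$$
The *plug-in chart* with window $w$, spacing $\ell$ and threshold $b$ stops at
$$
T=\inf\{t:\ S_{t-s}(x_{s+1},\dots,x_t)\ge b\ \text{ for some } s\in\{\ell,2\ell,\dots\}\text{ with }0<t-s\le w\}.
$$
This is a window-limited adaptive CUSUM whose candidate change-points lie on a grid. Unlike MRS-C, it scores observations while the estimate is still being learned.

**Lemma 3.1 (ARL and delay).**

1. The minimum of finitely many plug-in charts has ARL at least $1/(2r)$, where $r=\sum_je^{-b_j}/\ell_j$.
2. If $\mathbb P_\Sigma(\max_{t\le w}S_t\ge b)\ge1-\varepsilon$, then the chart has $\mathrm{WADD}_\Sigma\le(w+\ell)/(1-\varepsilon)$.

All proofs are in Appendix A.

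## 4. THEORETICAL ANALYSIS

We first compare the plug-in and the mixture in expectation, and then turn this comparison into delay bounds.

### 4.1 Cost of Plugging In

For a prior $\pi$, define
$$
\bar\Sigma_t=\mathbb E[\Sigma\mid x_1,\dots,x_t],\qquad g_t=\mathbb ED(\bar\Sigma_t),\qquad J_n=J_n(\pi)=\sum_{t<n}g_t .
$$
By (1), every estimator satisfies
$$
\mathbb ES_n=J_n-R_n,\qquad R_n:=\sum_{t<n}\mathbb ED(\bar\Sigma_t\|\hat\Sigma_t)\ge0.\tag{2}
$$
So the posterior mean is the best plug-in, and $g_t$ is its drift after $t$ observations.

**Theorem 4.1 (Two observations).** *For every $k$ and every prior with compact support in the positive definite matrices,*
$$
g_t\le K_{t+1}-K_t\le g_t+2(g_{t+1}-g_t).\tag{3}
$$
*In particular, $g_t$ is nondecreasing and*
$$
J_n\le K_n\le J_n+2(g_n-g_0)\le J_{n+2}.\tag{4}
$$
*The factor $2$ cannot be lowered, and $K_n\le J_{n+1}$ is false in general.*

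The next observation can be far from Gaussian only if it moves the posterior mean substantially. These movements telescope, which explains why the dimension does not appear.

*Remark (Information and estimation).* Let $r_t=\mathbb ED(\Sigma\|\bar\Sigma_t)=\mathbb ED(\Sigma)-g_t$ be the Bayes risk. The mutual information between $\Sigma$ and $n$ observations equals $n\mathbb ED(\Sigma)-K_n$. By (4), it lies between $\sum_{t<n}r_t-2(r_0-r_n)$ and $\sum_{t<n}r_t$.

### 4.2 Minimax Delay

For a class $\Theta$, define
$$
J_n^*=\sup_{\hat\Sigma}\inf_{\Sigma\in\Theta}\Big\{nD(\Sigma)-\sum_{t<n}\mathbb E_\Sigma D(\Sigma\|\hat\Sigma_t)\Big\},\qquad
n^*=\min\{n\ge1:\ J_n^*\ge\log(\gamma/n)\}.
$$
Thus $J_n^*$ is the oracle information minus a cumulative estimation risk. Its definition involves no stopping problem.

**Theorem 4.2 (Minimax delay).** *For $M>1$ and $\varepsilon\in(0,1)$ there is $C=C(M,\varepsilon)$ with the following property. Let $k,d\ge1$, and let $\Theta\subset\mathcal B_M$ be any class on which $d(\Sigma)\le d$. Suppose $\gamma\ge Cn^*$.*

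1. *Every stopping time $T$ with ARL at least $\gamma$ satisfies*
$$\sup_{\Sigma\in\Theta}\mathrm{CADD}_\Sigma(T)\ge(1-\varepsilon)n^*-C.$$
2. *Some plug-in chart $T$ has ARL at least $\gamma$ and*
$$\sup_{\Sigma\in\Theta}\mathrm{WADD}_\Sigma(T)\le(1+\varepsilon)n^*+C\log^2(d+2).$$

For bounded rank, the error terms do not depend on $k$. For changes of full rank, the result is first-order exact if $\gamma/n^*\to\infty$ and $\log(k+2)=o(\sqrt{n^*})$.

The estimator in part 2 comes from a minimax argument. Under symmetry it can be identified. Call $\Theta$ an *orbit* if $\Theta=\{O\Sigma_0O^T:O\in\mathcal G\}$ for a closed group $\mathcal G$ of orthogonal matrices. An estimator is *equivariant* if replacing each $x_i$ by $Ox_i$ replaces $\hat\Sigma_t$ by $O\hat\Sigma_tO^T$.

**Corollary 4.3 (Design rule).** *Let $\Theta$ be an orbit with invariant prior $\pi$. Then $J_n^*=J_n(\pi)$. Consider a sequence of such problems with $M$ fixed, $\gamma/n^*\to\infty$ and $n^*/\log^2(d+2)\to\infty$. Suppose an equivariant estimator satisfies*
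$$R_{\lfloor(1+c)n^*\rfloor}=o(\log(\gamma/n^*))$$
*for some fixed $c>0$. Then a chart using this estimator has ARL at least $\gamma$ and attains the minimax delay $(1+o(1))n^*$. In particular, the posterior mean does.*

## 5. PARALLEL PROCEDURE FOR UNKNOWN STRUCTURE

The minimax criterion measures only the hardest member of a class. A detector may also adapt to rank, sparsity or signal strength, and stop sooner on easier changes. Plug-in charts run in parallel can reproduce any such adaptation.

**Theorem 5.1 (Complete class).** *For $M>1$ and $\varepsilon\in(0,1)$ there is $C=C(M,\varepsilon)$ with the following property. In any dimension, let $T$ be a stopping time with ARL at least $\gamma>1$. There is a minimum $T'$ of at most $C\log\gamma$ plug-in charts, with ARL at least $\gamma$, such that*
$$
\mathrm{WADD}_\Sigma(T')\le(1+\varepsilon)\,\mathrm{CADD}_\Sigma(T)+C\log^2(d(\Sigma)+2)
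$$
*simultaneously for all $\Sigma\in\mathcal B_M\setminus\{I\}$ for which the right side is at most $\gamma/C$.*

The competitor $T$ may be a generalized likelihood ratio rule, a mixture rule or a largest-eigenvalue chart. Lee et al. (2025) run one chart for each candidate rank. The bank in Theorem 5.1 has one chart for each scale of the delay.

## 6. EMERGING SUBSPACES OF GROWING RANK

Let $\Theta=\{I+U\Lambda U^T:U^TU=I_d\}$ with $\Lambda$ known. Assume that $d\to\infty$ and $d/k\to0$. Assume also that $\rho_1$ is fixed, that $\rho_d$ is bounded away from zero, and that the empirical distribution of the $\rho_j$ converges weakly to $\nu$. Define
$$
\Psi(\alpha)=-\frac14\iint\log(1-\alpha xy)\,\nu(dx)\nu(dy),\qquad0\le\alpha<\rho_1^{-2}.
$$
The endpoint corresponds to the spectral threshold $t=k/\rho_1^2$. Before that time, no sample eigenvalue separates from the noise spectrum.

For $t<k/\rho_1^2$, put $\alpha_t=t/k$ and
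$$
Q_t=\frac1k\sum_{i\le t}x_ix_i^T,\qquad
\zeta_j=\frac{(1+\rho_j)(1+\alpha_t\rho_j)}{\rho_j},\qquad
\zeta_*=\frac{(1+\sqrt{\alpha_t})^2+\zeta_1}{2}.
$$
The *resolvent estimator* is
$$
\hat\Sigma_t=I+\mathbb 1\{\|Q_t\|_{\rm op}\le\zeta_*\}\,\frac1k\sum_{j=1}^d(1+\rho_j)(\zeta_jI-Q_t)^{-1}.\tag{5}
$$

**Theorem 6.1 (Detection before the spectral threshold).** *Under these assumptions, suppose that $d^{-2}\log(\gamma/k)\to\Psi(\alpha_*)$ for some $\alpha_*\in(0,\rho_1^{-2})$. Then the minimax delay is $(\alpha_*+o(1))k$, and a plug-in chart using (5) attains it. If all spikes equal $\rho$ and $d^{-2}\log(\gamma/k)\to\beta\in(0,\infty)$, the minimax delay is*
$$
(1+o(1))\,\frac{k}{\rho^2}\,(1-e^{-4\beta}).
$$

**Remark 6.2 (Leading directions are not enough).** The estimator (5) gives a small weight to every sample eigenvector. When $t/k\to\alpha\in(0,\rho_1^{-2})$, its expected score is of order $d^2/k$. Any estimate from $t$ observations that differs from $I$ by rank at most $d$, as in MRS-C, has expected score at most $o(d^2/k)$ under the invariant prior. This is proved at the end of Appendix A.6.

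## 7. CONCLUSION

For bounded Gaussian covariance changes, and delays between $\log^2(d+2)$ and $\gamma$, first-order quickest detection reduces to covariance estimation under cumulative inverse Stein loss. The estimate-and-score design of subspace CUSUM remains optimal even when no consistent estimator exists, although the right estimator may have much higher rank than the signal.

Theorems 4.2 and 5.1 do not assert that their estimators can be computed efficiently. We also do not know whether the additive term must grow with $d$. Unknown baselines and temporally dependent data are not covered.

## A. PROOFS

### A.1 Proofs of Lemma 3.1 and Theorem 4.1

*Proof of Lemma 3.1.* Under $\mathbb P_\infty$, $e^{S_n}$ is a martingale with mean one. By Ville's inequality, each starting point causes an alarm with probability at most $e^{-b}$. A chart has at most $t/\ell$ starting points up to time $t$. Hence $\mathbb P_\infty(T\le t)\le rt$, and $\mathbb E_\infty T\ge\int_0^{1/r}(1-rt)\,dt=1/(2r)$.

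For the delay, let $s_1$ be the first starting point at or after $\tau$, and $s_{i+1}$ the first at or after $s_i+w$. The corresponding windows are disjoint and contain only post-change data. Each causes an alarm independently with probability at least $1-\varepsilon$, and the $i$th ends by time $\tau+i(w+\ell)$. ∎

**Lemma A.1.** *Let $\Sigma\sim\pi$ and $x\mid\Sigma\sim N(0,\Sigma)$, and let $p$ be the density of $x$. Then*
$$
\mathrm{KL}(p\|\varphi_{\mathbb E\Sigma})\le\log\det\mathbb E\Sigma-\mathbb E\log\det\mathbb E[\Sigma\mid x].
$$

*Proof.* Both sides are invariant under invertible linear maps, so assume $\mathbb E\Sigma=I$. Write $B=\mathbb E[\Sigma\mid x]$.

By Brenier (1991), there is a convex function $\psi$ with $\nabla\psi(x)\sim N(0,I)$. It is finite everywhere because $p>0$. Its distributional Hessian is a positive semidefinite matrix measure. Let $H$ be the density of the absolutely continuous part. By McCann (1997), $p=\varphi_I(\nabla\psi)\det H$ almost everywhere. Since $\mathbb E|x|^2=k=\mathbb E|\nabla\psi|^2$, this gives
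$$
\mathrm{KL}(p\|\varphi_I)=\mathbb E\log\det H .
$$

Let $\chi\ge0$ be smooth with compact support. Integrate by parts, drop the nonnegative singular part, and use $\Sigma\nabla\varphi_\Sigma=-x\varphi_\Sigma$. The result is
$$
\int\operatorname{tr}(\Sigma H)\,\chi\varphi_\Sigma\le\int\big(\chi\,x^T\nabla\psi-\nabla\chi^T\Sigma\nabla\psi\big)\varphi_\Sigma .
$$
Average over $\Sigma$, and let $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$. By the Cauchy–Schwarz inequality,
$$
\mathbb E\operatorname{tr}(BH)\le\mathbb E\,x^T\nabla\psi\le k.
$$
For positive definite $B$ and $H$, we have $\log\det B+\log\det H\le\operatorname{tr}(BH)-k$. Taking expectations gives $\mathbb E\log\det H\le-\mathbb E\log\det B$. ∎

*Proof of Theorem 4.1.* Let $p_t$ be the conditional density of $x_{t+1}$ given $x_1,\dots,x_t$. Its second-moment matrix is $\bar\Sigma_t$. The chain rule and (1) give
$$
K_{t+1}-K_t=\mathbb E\,\mathrm{KL}(p_t\|\varphi_I)=g_t+\mathbb E\,\mathrm{KL}(p_t\|\varphi_{\bar\Sigma_t}).\tag{6}
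$$
Apply Lemma A.1 to the posterior at time $t$. Since $\mathbb E\operatorname{tr}\bar\Sigma_t$ does not depend on $t$,
$$
\mathbb E\,\mathrm{KL}(p_t\|\varphi_{\bar\Sigma_t})\le\mathbb E\log\det\bar\Sigma_t-\mathbb E\log\det\bar\Sigma_{t+1}=2(g_{t+1}-g_t).\tag{7}
$$
This proves (3). Summing, and using $2g_n\le g_n+g_{n+1}$, proves (4).

For sharpness, take $k=1$ and $\pi$ uniform on $\{a,1\}$, with $\lambda=\log(1/a)\to\infty$. The mutual information is at most $\log2$, so $K_1\ge\lambda/4-O(1)$. Also $g_0=O(1)$.

Since $1\ge\bar\Sigma_1\ge(1+\varphi_a/\varphi_1)^{-1}$, we have $D(\bar\Sigma_1)\le\frac12\log(1+\varphi_a/\varphi_1)$. The ratio $\varphi_a/\varphi_1$ is at most $a^{-1/2}$, and it has mean one when $\Sigma=1$. Hence $g_1\le\lambda/8+O(1)$. Therefore $K_1>J_2$ for large $\lambda$, and $(K_1-g_0)/(g_1-g_0)\ge2-o(1)$. ∎

For each $x$, $p_t(x)$ is a martingale in $t$. By convexity of relative entropy, the increments (6) are nondecreasing. Thus
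$$
K_t/t\ \text{ is nondecreasing in }t.\tag{8}
$$

### A.2 Concentration

From now on, priors are supported in $\mathcal B_M$. For $t\ge1$, put
$$
\Delta_t=g_t-g_{t-1},\qquad\mu_t(\Sigma)=\mathbb E_\Sigma L_t,\qquad v_t=\mathbb E|L_t-\mu_t(\Sigma)|.
$$

**Lemma A.2.** $v_t\le4M^2\sqrt{tg_t}+11\,t\Delta_t$.

*Proof.* We use a mixed $L^1$–$L^2$ form of the argument of Efron and Stein (1981). Let $x_{-i}$ denote $x_1,\dots,x_t$ with $x_i$ removed, and let $B_i=\bar\Sigma_{t-1}(x_{-i})$. Since $L_t$ is symmetric,
$$
L_t=L_{t-1}(x_{-i})+Z(B_i,x_i)+\xi_i,\qquad\xi_i=\log\frac{p(x_i\mid x_{-i})}{\varphi_{B_i}(x_i)}.
$$
Here $\mathbb Ee^{-\xi_i}=1$, and $\mathbb E\xi_i\le2\Delta_t$ by (7). Write $\xi_i'=\xi_i\mathbb 1\{|\xi_i|\le1\}$ and $\xi_i''=\xi_i-\xi_i'$. The inequality $\min(u^2,|u|)\le e\,(u-1+e^{-u})$ gives
$$
\mathbb E\xi_i'^2+\mathbb E|\xi_i''|\le5.5\,\Delta_t .
$$

For $y\in[1/M,M]$, we have $(1-1/y)^2\le2M^2(y-1-\log y)$. Therefore
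$$
\operatorname{Var}\big(Z(B_i,x_i)\mid\Sigma,x_{-i}\big)=\tfrac12\|\Sigma^{1/2}(I-B_i^{-1})\Sigma^{1/2}\|_F^2\le2M^4D(B_i).
$$

Let $\mathsf E_i$ integrate out $x_i\sim N(0,\Sigma)$, and let $\mathcal H_i=\sigma(\Sigma,x_1,\dots,x_i)$. The Doob decomposition is
$$
L_t-\mu_t=\sum_i\mathbb E\big[(1-\mathsf E_i)(Z(B_i,x_i)+\xi_i')\mid\mathcal H_i\big]+\sum_i\mathbb E\big[(1-\mathsf E_i)\xi_i''\mid\mathcal H_i\big].
$$
The terms of the first sum are martingale differences. Its $L^2$ norm is therefore at most
$$
\sqrt t\,\big(\sqrt{2M^4g_{t-1}}+\sqrt{5.5\,\Delta_t}\big)\le4M^2\sqrt{tg_t}.
$$
The second sum has $L^1$ norm at most $11\,t\Delta_t$. ∎

In A.3–A.5, $\varepsilon\le1/10$ unless stated otherwise, and $C_0=C_0(M,\varepsilon)$ is sufficiently large. The theorems follow by rescaling $\varepsilon$.

### A.3 Lower Bound

**Lemma A.3.** *Let $n\ge C_0$ and $h=\log(\gamma/n)\ge C_0$. Suppose a finitely supported prior has $K_n\le h$. Then every $T$ with ARL at least $\gamma$ has $\mathrm{CADD}_\Sigma(T)\ge(1-4\varepsilon)n$ for some $\Sigma$ in the support.*

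*Proof.* Let $m=\lceil\varepsilon n\rceil$. By (3), $mg_{n-m}\le K_n\le h$. So some $t\in(n-2m,n-m]$ has $g_t\le h/m$ and $\Delta_t\le h/m^2$. This $t$ is at least $(1-3\varepsilon)n$. By (8) and Lemma A.2,
$$
K_t\le(1-\varepsilon)h,\qquad\frac{v_t}{h}\le\frac{4M^2}{\sqrt{\varepsilon h}}+\frac{11}{\varepsilon^2n}.
$$
Since $\mathbb Ee^{-L_t}=1$, we have $\mathbb E\mu_t^+\le\mathbb EL_t^+\le K_t+1\le(1-3\varepsilon/4)h$. By Markov's inequality, the set $A=\{\Sigma:\mu_t(\Sigma)\le(1-\varepsilon/2)h\}$ has $\pi(A)\ge\varepsilon/4$.

As in Lai (1998), some $\tau\in\{0,t,2t,\dots\}$ with $\mathbb P_\infty(T>\tau)>0$ satisfies
$$
\mathbb P_\infty(T\le\tau+t\mid T>\tau)\le t/\gamma\le e^{-h}.
$$
Otherwise, we would have $\mathbb E_\infty T<t\sum_{j\ge0}(1-t/\gamma)^j=\gamma$.

Let $\phi(y)$ be the probability that $T\le\tau+t$, given $T>\tau$ and $(x_{\tau+1},\dots,x_{\tau+t})=y$. This function is the same with or without a change at $\tau$, and $\mathbb E_\infty\phi\le e^{-h}$. Splitting according to whether $L_t\le(1-\varepsilon/4)h$ gives
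$$
\int_A\mathbb E_\Sigma\phi\ d\pi\le e^{(1-\varepsilon/4)h}e^{-h}+\mathbb P(L_t-\mu_t>\varepsilon h/4)\le e^{-\varepsilon h/4}+\frac{4v_t}{\varepsilon h}\le\frac{\varepsilon^2}4 .
$$
Hence some $\Sigma\in A$ has $\mathbb E_\Sigma\phi\le\varepsilon$. Its conditional delay at $\tau$ is at least $(1-\varepsilon)t\ge(1-4\varepsilon)n$. ∎

### A.4 Upper Bound

A large mean score does not ensure an alarm, since the mean might come from rare events. We therefore use the lower-tail average, in the form of Rockafellar and Uryasev (2000):
$$
V_\varepsilon(S,\Sigma)=\sup_{c\in\mathbb R}\{c-\varepsilon^{-1}\mathbb E_\Sigma(c-S)^+\},\qquad0<\varepsilon\le1.
$$
It is monotone and concave in $S$, and $V_1(S,\Sigma)=\mathbb E_\Sigma S$. Markov's inequality gives
$$
V_\varepsilon(S,\Sigma)>b\ \Longrightarrow\ \mathbb P_\Sigma(S\le b)<\varepsilon.\tag{9}
$$

**Lemma A.4.** *For every class $\Theta$, every $w\ge1$ and every $\varepsilon\in(0,1]$,*
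$$
\sup_{\hat\Sigma}\inf_{\Sigma\in\Theta}V_\varepsilon(S_w,\Sigma)=\inf_\pi\sup_{\hat\Sigma}\int V_\varepsilon(S_w,\Sigma)\,d\pi,
$$
*where $\pi$ ranges over finitely supported priors on $\Theta$. In particular, $J_n^*=\inf_\pi J_n(\pi)$.*

*Proof.* Only "$\ge$" needs proof, and the argument is of the type in Fan (1953). The score $Z(B,x)$ is concave in $B^{-1}$, and $\mathcal B_M$ is convex and closed under inversion. Averaging the inverses of two estimators therefore gives an estimator whose score dominates the same average of their scores.

Consequently, for finite $\Theta_0\subset\Theta$, the vectors in $\mathbb R^{\Theta_0}$ dominated by some $V_\varepsilon(S_w,\cdot)$ form a convex set. Let $v$ be smaller than the right side. If this set missed $(v,\infty)^{\Theta_0}$, a separating hyperplane would give a prior of value at most $v$, a contradiction. So some estimator has $V_\varepsilon>v$ on $\Theta_0$.

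Finally,
$$
|(c-S_w)^+-c^+|\le|S_w|\le C_{k,M}\sum_{i\le w}(1+|x_i|^2).
$$
The functions $\Sigma\mapsto V_\varepsilon(S_w,\Sigma)$ are thus equicontinuous on the compact set $\mathcal B_M$. Taking $\Theta_0$ to be a sufficiently fine net proves the identity. The last assertion is the case $\varepsilon=1$, by (2). ∎

The next lemma finds a time at which the score concentrates. If there were no such time, $K_t$ would double so often that it would exceed the oracle information.

**Lemma A.5.** *Let $h\ge C_0$, $n\ge C_0\log^2(d+2)$ and $w=\lfloor(1+6\varepsilon)n\rfloor$. Suppose $d(\Sigma)\le d$ on the support of $\pi$, and $K_n\ge h$. Then there is $t\le w$ such that every estimator satisfies*
$$
\int V_\varepsilon(S_t,\Sigma)\,d\pi\ge(1+2\varepsilon)h-R_t/\varepsilon .
$$

*Proof.* Let $\eta=\eta(M,\varepsilon)\in(0,1)$ be small, and let $t_0=\lceil(1+4\varepsilon)n\rceil$. By (8), $K_{t_0}\ge(1+4\varepsilon)h$. We claim that some $t\in[t_0,w]$ satisfies
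$$
g_t\le\eta\min(K_t^2/n,\,K_t)\qquad\text{and}\qquad\Delta_t\le\eta K_t/n.\tag{10}
$$

Suppose not. Put
$$
H_j=2^jh,\qquad m_j=\lceil\eta^{-1}(n/H_j+\sqrt n)\rceil,\qquad t_{j+1}=t_j+2m_j,\qquad j_*=\lceil\log_2(Mnd)\rceil .
$$
For large $C_0$,
$$
t_{j_*}-t_0\le\frac{4n}{\eta h}+\frac{4j_*\sqrt n}{\eta}\le\varepsilon n,
$$
so $t_{j_*}\le w\le2n$.

Assume $K_{t_j}\ge H_j$ for some $j<j_*$, and consider the times in $(t_j,t_j+m_j]$. If one of them violates the first inequality in (10), then
$$
g_{t_j+m_j}\ge\eta\min(H_j^2/n,H_j)\ge H_j/m_j.
$$
Otherwise all of them violate the second, and
$$
g_{t_j+m_j}\ge m_j\eta H_j/n\ge H_j/m_j.
$$
In either case, (3) gives $K_{t_{j+1}}\ge K_{t_j}+m_jg_{t_j+m_j}\ge H_{j+1}$. By induction, $K_{t_{j_*}}>Mnd$. This contradicts $K_t\le t\,\mathbb ED(\Sigma)\le tMd/2$ and proves the claim.

Fix $t$ satisfying (10). By (2) and (4), $\mathbb E(L_t-S_t)\le2g_t+R_t$. Also $\mathbb Ee^{S_t-L_t}=\mathbb E_\infty e^{S_t}=1$. Hence $\mathbb E(L_t-S_t)^+\le2g_t+R_t+1$. Choosing $c=\mu_t(\Sigma)$ in the definition of $V_\varepsilon$ gives
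$$
\int V_\varepsilon(S_t,\Sigma)\,d\pi\ge K_t-\varepsilon^{-1}(v_t+2g_t+1+R_t).
$$
By Lemma A.2 and (10),
$$
v_t+2g_t+1\le\big(4M^2\sqrt{2\eta}+24\eta+1/h\big)K_t\le\varepsilon^2K_t .
$$
Finally, $(1-\varepsilon)K_t\ge(1-\varepsilon)(1+4\varepsilon)h\ge(1+2\varepsilon)h$. ∎

**Lemma A.6.** *Let $h$, $n$ and $w$ be as in Lemma A.5, and let $d(\Sigma)\le d$ on $\Theta$. Suppose $K_n(\pi)\ge h$ for all finitely supported priors on $\Theta$. Then some chart with window $w$, spacing $\ell=\lceil\varepsilon n\rceil$ and threshold $b=(1+\varepsilon)h$ has $\mathrm{WADD}_\Sigma\le(1+10\varepsilon)n$ on $\Theta$.*

*Proof.* Given $\pi$, take $t$ from Lemma A.5. Use $\hat\Sigma_s=\bar\Sigma_s$ for $s<t$ and $\hat\Sigma_s=I$ afterwards. Then $S_w=S_t$ and $R_t=0$.

Lemma A.4 now gives a single estimator with $V_\varepsilon(S_w,\Sigma)>b$ on all of $\Theta$. By (9) and Lemma 3.1, its delay is at most $(1+8\varepsilon)n/(1-\varepsilon)\le(1+10\varepsilon)n$. ∎

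### A.5 Proofs of the General Delay Results

*Proof of Theorem 4.2.* For part 1, we may assume $n:=n^*-3\ge C_0$. By Lemma A.4 and the definition of $n^*$, some finitely supported prior has $J_{n+2}<\log(\gamma/(n+2))$. Theorem 4.1 gives $K_n\le\log(\gamma/n)$, and Lemma A.3 applies.

For part 2, put $h=\log(\gamma/n^*)$ and $n=\max\{n^*,\lceil C_0\log^2(d+2)\rceil\}$. Every prior has $K_n\ge J_{n^*}\ge J^*_{n^*}\ge h$, so Lemma A.6 bounds the delay. Since $h\ge\log C$,
$$
\frac{e^{-b}}{\ell}\le\frac{e^{-\varepsilon h}}{\varepsilon\gamma}\le\frac1{2\gamma}\tag{11}
$$
for large $C$. Lemma 3.1 gives the ARL. ∎

*Proof of Corollary 4.3.* For an equivariant estimator, the law of $S_t$ is the same under every $\Sigma\in\Theta$. The posterior mean is equivariant, so $J_n^*\ge J_n(\pi)$. The reverse inequality follows from (2).

Fix $\varepsilon<c/6$, and apply Lemma A.5 with $n=n^*$ and $h=\log(\gamma/n^*)$. Since $R_t=o(h)$ and $V_\varepsilon(S_t,\cdot)$ is constant on $\Theta$, this constant eventually exceeds $(1+\varepsilon)h$. Take $w$, $\ell$ and $b$ as in Lemma A.6, and use (9), (11) and Lemma 3.1. Let $\varepsilon\to0$ slowly. The matching lower bound is part 1 of Theorem 4.2. ∎

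*Proof of Theorem 5.1.* For $\Sigma\in\mathcal B_M\setminus\{I\}$, put
$$
y(\Sigma)=\max\Big\{\frac{\mathrm{CADD}_\Sigma(T)}{1-4\varepsilon},\ C_0\log^2(d(\Sigma)+2)\Big\}.
$$
Let $n_j=\lceil(1+\varepsilon)^j\rceil$, $h_j=\log(\gamma/n_j)$ and $\Theta_j=\{\Sigma:y(\Sigma)<n_j\}$. Keep the indices $j$ for which $\Theta_j\ne\emptyset$ and $h_j\ge C_1$, where $C_1\ge C_0$ is chosen below. There are $O(\log\gamma)$ of them. If there are none, take $T'=\infty$.

By Lemma A.3, every finitely supported prior on $\Theta_j$ has $K_{n_j}>h_j$. Lemma A.6 then gives a chart with delay at most $(1+10\varepsilon)n_j$ on $\Theta_j$. Let $T'$ be the minimum of these charts. Summing a geometric series,
$$
\sum_j\frac{e^{-b_j}}{\ell_j}\le\frac1{\varepsilon\gamma}\sum_j\Big(\frac{n_j}{\gamma}\Big)^{\varepsilon}\le\frac{C_\varepsilon e^{-\varepsilon C_1}}{\gamma}\le\frac1{2\gamma}
$$
for large $C_1$. So $T'$ has ARL at least $\gamma$.

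For a given $\Sigma$, the first $n_j>y(\Sigma)$ is at most $(1+2\varepsilon)y(\Sigma)$. If $C$ is large, the condition on $\Sigma$ in the theorem ensures that this index was kept. Hence $\mathrm{WADD}_\Sigma(T')\le(1+10\varepsilon)(1+2\varepsilon)y(\Sigma)$. ∎

### A.6 Proof of Theorem 6.1

Let $U$ be uniformly distributed, and let $t/k\to\alpha\in(0,\rho_1^{-2})$. Write $Q=Q_t$ and $\zeta(x)=(1+x)(1+\alpha x)/x$. For a random matrix $Y$, write $\|Y\|_{L^2}=(\mathbb E\|Y\|_F^2)^{1/2}$.

We use three standard facts (Bai and Silverstein, 2010; Davidson and Szarek, 2001; Gordon, 1985).

- For pure noise, $\|Q\|_{\rm op}\to(1+\sqrt\alpha)^2$, and the spectral distribution of $Q$ tends to the Marchenko–Pastur law $F_\alpha$. This law satisfies
$$
\int\frac{F_\alpha(d\lambda)}{\zeta(x)-\lambda}=\frac{x}{1+x},\qquad0<x<\alpha^{-1/2}.\tag{12}
$$
A perturbation of rank $o(k)$ does not change the limiting distribution.
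- If $G$ is a $d\times t$ standard Gaussian matrix with $d\le t$, its singular values lie in $\sqrt t\pm(\sqrt d+s)$ with probability at least $1-2e^{-s^2/2}$.
- For such $G$ and a fixed matrix $A$, $\mathbb E\|GA\|_{\rm op}\le\|A\|_F+\sqrt d\,\|A\|_{\rm op}$.

Note that $\zeta$ decreases to $(1+\sqrt\alpha)^2$ on $(0,\alpha^{-1/2})$.

**Step 1: no outliers.** The nonzero eigenvalues of $Q$ are those of $N+k^{-1}G^T(I_d+\Lambda)G$. Here $N=k^{-1}G_0^TG_0$, and $G_0$ and $G$ are independent standard Gaussian matrices of sizes $(k-d)\times t$ and $d\times t$.

Fix $r\in(\rho_1,\alpha^{-1/2})$ and let $z=\zeta(r)$. With probability tending to one, $zI-N$ is positive definite with bounded inverse. By (12),
$$
\frac1k\operatorname{tr}(zI-N)^{-1}\to\frac r{1+r}+\frac{\alpha-1}{z}=\frac{\alpha r}{1+\alpha r}.
$$
The third fact and Gaussian concentration give
$$
\frac{1+\rho_1}{k}\,\|G(zI-N)^{-1/2}\|_{\rm op}^2\le\frac{(1+\rho_1)\alpha r}{1+\alpha r}+o_P(1).
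$$
The constant on the right is below one, because $\alpha r\rho_1<1$. Hence $\|Q\|_{\rm op}<z$ with probability tending to one.

Take $r$ close to $\alpha^{-1/2}$. The quantity $\|Q\|_{\rm op}^{1/2}$ is an $O(k^{-1/2})$-Lipschitz function of the Gaussian entries. It follows that $\Omega=\{\|Q\|_{\rm op}\le\zeta_*\}$ satisfies $\mathbb P(\Omega^c)\le e^{-ck}$.

**Step 2: an identity for the posterior.** Let $\langle\cdot\rangle$ denote posterior expectation. Put $\theta_j=\rho_j/(1+\rho_j)$, $P=UU^T$ and $P_j=\langle u_ju_j^T\rangle$. The posterior density of $U$ is proportional to $\exp(\frac k2\sum_j\theta_ju_j^TQu_j)$.

Given the other columns, $u_j$ ranges over a sphere of dimension $k-d$ whose tangent projection is $I-P$. On this sphere, the divergence theorem states that $\int(I-P)\nabla f=(k-d)\int fu_j$. Take $f$ to be a coordinate of $u_j$ times the posterior density. This gives
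$$
\big\langle I-P+k\theta_j(I-P)Qu_ju_j^T\big\rangle=(k-d)P_j .
$$
Write $U^TQU=\alpha_t(I_d+\Lambda)+E$, and let $e_j$ be the coordinate vectors of $\mathbb R^d$. Rearranging,
$$
\theta_j(\zeta_jI-Q)P_j=\frac1kI+\langle UW_jU^T\rangle,\qquad
W_j=\frac dke_je_j^T-\frac1kI_d-\theta_jEe_je_j^T.\tag{13}
$$

**Step 3: the remainder is relatively small.** Let $W=\sum_jc_jW_j$ with deterministic $|c_j|\le1$. Then $\|W\|_{\rm op}\le\omega:=2d/k+\|E\|_{\rm op}$. With $\delta=(d/k)^{1/4}$, the singular value bound gives $\mathbb E[\omega^2;\omega>\delta]=o(k^{-2})$.

Put $\tilde W=W\mathbb 1\{\omega\le\delta\}$. Let $(U',\tilde W')$ be an independent posterior copy of $(U,\tilde W)$, and let $\Gamma=U^TU'$. Then
$$
\|\langle U\tilde WU^T\rangle\|_F^2=\langle\operatorname{tr}(\tilde W^T\Gamma\tilde W'\Gamma^T)\rangle\le\delta^2\langle\|\Gamma\|_F^2\rangle=\delta^2\|\langle P\rangle\|_F^2 .
$$
The part of $W$ on $\{\omega>\delta\}$ contributes $o(d/k^2)$ to the mean squared norm. Moreover,
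$$
0\preceq\rho_d\langle P\rangle\preceq\bar\Sigma_t-I,\qquad\|\bar\Sigma_t-I\|_F^2\ge(\operatorname{tr}\Lambda)^2/k\ge\rho_d^2d^2/k.
$$
Therefore, uniformly in the $c_j$,
$$
\|\langle UWU^T\rangle\|_{L^2}=o(\|\bar\Sigma_t-I\|_{L^2}).\tag{14}
$$

On $\Omega$, solve (13) for $P_j$ and use $\bar\Sigma_t=I+\sum_j\rho_jP_j$. Expanding the resolvents gives
$$
\bar\Sigma_t-\hat\Sigma_t=\sum_{m\ge0}Q^m\Big\langle U\Big(\sum_j(1+\rho_j)\zeta_j^{-m-1}W_j\Big)U^T\Big\rangle .
$$
Here $\zeta_j\ge\zeta_1$, and $\zeta_*/\zeta_1$ is bounded away from one. We can thus apply (14) termwise and sum a geometric series. The event $\Omega^c$ contributes $O(de^{-ck})$ to the mean squared norm. Hence
$$
\|\bar\Sigma_t-\hat\Sigma_t\|_{L^2}=o(\|\bar\Sigma_t-I\|_{L^2}).\tag{15}
$$

**Step 4: the drift.** By (12) and partial fractions, for $x,y\in(0,\rho_1]$,
$$
\int\frac{(1+x)(1+y)}{(\zeta(x)-\lambda)(\zeta(y)-\lambda)}\,F_\alpha(d\lambda)=\frac{xy}{1-\alpha xy}.
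$$
The case $x=y$ follows by continuity. From (5), $\|\hat\Sigma_t-I\|_{\rm op}=O(d/k)$. Bounded convergence then gives $(k/d^2)\|\hat\Sigma_t-I\|_{L^2}^2\to4\Psi'(\alpha)$. Together with (15),
$$
\frac k{d^2}\|\bar\Sigma_t-I\|_{L^2}^2\to4\Psi'(\alpha),\qquad\|\bar\Sigma_t-\hat\Sigma_t\|_{L^2}^2=o(d^2/k).\tag{16}
$$
Since $D$ is convex and $\bar\Sigma_t\succeq I$,
$$
D(\hat\Sigma_t)+\tfrac12\operatorname{tr}\{(I-\hat\Sigma_t^{-1})(\bar\Sigma_t-\hat\Sigma_t)\}\le D(\bar\Sigma_t)\le\tfrac14\|\bar\Sigma_t-I\|_F^2 .
$$
Also $D(\hat\Sigma_t)=(\frac14+o(1))\|\hat\Sigma_t-I\|_F^2$ and $D(\bar\Sigma_t\|\hat\Sigma_t)\le C\|\bar\Sigma_t-\hat\Sigma_t\|_F^2$. So (16) yields
$$
\frac k{d^2}\,g_t\to\Psi'(\alpha),\qquad\frac k{d^2}\,\mathbb ED(\bar\Sigma_t\|\hat\Sigma_t)\to0 .
$$

Fix $\alpha_0<\rho_1^{-2}$. Both quantities are bounded uniformly over $t\le\alpha_0k$. Indeed, $\|\bar\Sigma_t-I\|_{L^2}$ is nondecreasing in $t$, and $\|\hat\Sigma_t-I\|_{\rm op}=O(d/k)$ uniformly on this range. The latter bound also places $\hat\Sigma_t$ in $\mathcal B_{1+\rho_1}$ for large $k$. Dominated convergence gives
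$$
J_{\lfloor\alpha_0k\rfloor}=(\Psi(\alpha_0)+o(1))\,d^2,\qquad R_{\lfloor\alpha_0k\rfloor}=o(d^2).
$$
The class is an orbit, so $J_n^*=J_n$. Since $\Psi$ is strictly increasing, $n^*/k\to\alpha_*$ and $\log(\gamma/n^*)\sim\Psi(\alpha_*)d^2$. The estimator (5) is equivariant, so Corollary 4.3 applies. For equal spikes, $\Psi(\alpha)=-\frac14\log(1-\alpha\rho^2)$, which gives the closed form. ∎

*Proof of Remark 6.2.* The expected score of (5) is $(\Psi'(\alpha)+o(1))d^2/k$ by Step 4. Now let $B$ be an estimate with $\operatorname{rank}(B-I)\le d$, and let $\Pi$ project onto the range of $B-I$. The conditional mean of $Z(B,x_{t+1})$ is unchanged if $\bar\Sigma_t$ is replaced by $I+\Pi(\bar\Sigma_t-I)\Pi$. By (1), it is at most
$$
\tfrac14\|\Pi(\bar\Sigma_t-I)\Pi\|_F^2\le\tfrac d2\|\hat\Sigma_t-I\|_{\rm op}^2+\tfrac12\|\bar\Sigma_t-\hat\Sigma_t\|_F^2 .
$$
By (16), the right side has expectation $O(d^3/k^2)+o(d^2/k)=o(d^2/k)$. ∎

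## REFERENCES

Bai, Z., and J. W. Silverstein. 2010. *Spectral Analysis of Large Dimensional Random Matrices*. 2nd ed. Springer.

Baik, J., G. Ben Arous, and S. Péché. 2005. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.

Bao, Z., K. M. Cheong, Y. Li, and J. Qiu. 2026. A spectral approach for online covariance change point detection. arXiv:2601.22602.

Brenier, Y. 1991. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* 44.

Cao, Y., L. Xie, Y. Xie, and H. Xu. 2018. Sequential change-point detection via online convex optimization. *Entropy* 20.

Cordero-Erausquin, D. 2002. Some applications of mass transport to Gaussian-type inequalities. *Arch. Ration. Mech. Anal.* 161.

Davidson, K. R., and S. J. Szarek. 2001. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1.

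Dobriban, E. 2017. Sharp detection in PCA under correlations: all eigenvalues matter. *Ann. Statist.* 45.

Duncan, T. E. 1970. On the calculation of mutual information. *SIAM J. Appl. Math.* 19.

Efron, B., and C. Stein. 1981. The jackknife estimate of variance. *Ann. Statist.* 9.

Fan, K. 1953. Minimax theorems. *Proc. Natl. Acad. Sci. USA* 39.

Fathi, M. 2019. Stein kernels and moment maps. *Ann. Probab.* 47.

Gordon, Y. 1985. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50.

Grünwald, P., R. de Heide, and W. Koolen. 2024. Safe testing. *J. R. Stat. Soc. B* 86.

Kailath, T. 1969. A general likelihood-ratio formula for random signals in Gaussian noise. *IEEE Trans. Inf. Theory* 15.

Lai, T. L. 1998. Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inf. Theory* 44.

Ledoux, M., I. Nourdin, and G. Peccati. 2015. Stein's method, logarithmic Sobolev and transport inequalities. *Geom. Funct. Anal.* 25.

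Lee, J., Y. Xie, Y. Park, J. Hindes, I. B. Schwartz, and C. Priebe. 2025. Multi-rank subspace change-point detection with application in monitoring robotic swarms. arXiv:2506.18562.

Lorden, G. 1971. Procedures for reacting to a change in distribution. *Ann. Math. Statist.* 42.

Lorden, G., and M. Pollak. 2005. Nonanticipating estimation applied to sequential analysis and changepoint detection. *Ann. Statist.* 33.

Malinas, R., D. Song, B. D. Robinson, and A. O. Hero. 2025. High-dimensional sequential change detection. arXiv:2502.05377.

McCann, R. J. 1997. A convexity principle for interacting gases. *Adv. Math.* 128.

Moen, P. A. J. 2025. A grid-based methodology for fast online changepoint detection. arXiv:2504.09573.

Onatski, A., M. J. Moreira, and M. Hallin. 2014. Signal detection in high dimension: the multispiked case. *Ann. Statist.* 42.

Pollak, M. 1985. Optimal detection of a change in distribution. *Ann. Statist.* 13.

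Reeves, G., and H. D. Pfister. 2019. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inf. Theory* 65.

Robbins, H., and D. Siegmund. 1974. The expected sample size of some tests of power one. *Ann. Statist.* 2.

Rockafellar, R. T., and S. Uryasev. 2000. Optimization of conditional value-at-risk. *J. Risk* 2.

Serre, D. 2018. Divergence-free positive symmetric tensors and fluid dynamics. *Ann. Inst. H. Poincaré C* 35.

Wang, Y., and Y. Mei. 2015. Large-scale multi-stream quickest change detection via shrinkage post-change estimation. *IEEE Trans. Inf. Theory* 61.

Xie, L., G. V. Moustakides, and Y. Xie. 2023. Window-limited CUSUM for sequential change detection. *IEEE Trans. Inf. Theory* 69.

Xie, L., Y. Xie, and G. V. Moustakides. 2020. Sequential subspace change point detection. *Sequential Anal.* 39.
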